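\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb,stmaryrd,mathtools,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T^d}
\newcommand{\E}{\mathbb E}
\newcommand{\rd}{{\rm d}}
\newcommand{\nm}[1]{\llbracket #1\rrbracket}
\newcommand{\re}{\rho^{\rm e}}
\newcommand{\qe}{q^{\rm e}}

\title{\LARGE\bf Exact Steering of Smooth Cucker--Smale-Type Mean-Field Swarms\\
on the Torus from Position Snapshots Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A second-order Schr\"odinger bridge can be posed with spatial marginals only, but implementing it takes the interaction law, the ability to prepare the initial velocities, and a force that depends on each agent's velocity. We show that exact steering is possible with none of these. We consider Vlasov--Fokker--Planck dynamics on the torus, with smooth interactions that are affine in velocity, and a smooth initial law with exponential velocity tails and a positivity condition. For any horizon $T$ and any smooth positive target density, we construct a single feedback law that reads spatial snapshots, taken at times accumulating at $T$, and applies a potential force depending on position only. The law is told nothing about the velocities, the interactions, the external forces or the noise level, not even bounds on them. For every system in the class, the force is smooth up to time $T$ and the spatial density at time $T$ equals the target. As $T\to0$ with the system fixed, the energy spent agrees to leading order with the minimum over all fully informed controls. At a fixed horizon, we deduce that the bridge problem restricted to position-dependent forces has a weak minimizer, and we show that its cost can exceed the unrestricted cost by an arbitrarily large factor.
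\end{abstract}

\section{INTRODUCTION}

A large population of inertial agents is often observed through images and actuated through a common field. An image records where the agents are, but not how they move. An optical, electric or acoustic potential pushes all agents at a given place in the same way. The forces between the agents may be poorly known. It is natural to ask whether such a population can still be brought to a prescribed spatial distribution at a prescribed time.

Eldesoukey, Haider, Napolitano, Chen and Halder \cite{source} approached steering under partial information through a mean-field Schr\"odinger bridge in which only the two spatial marginals are prescribed. In their formulation the \emph{specification} is partial, while the \emph{controller} is fully informed. It is computed from a known interaction kernel, it depends on velocity, and it is designed for an initial velocity distribution that the optimization selects. They left existence of minimizers open, and proposed uncertain interactions and time series of snapshots as further directions.

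The present work treats the case in which the controller itself has access to positions only. The obvious strategy, which is to force the density along a chosen curve, runs into a known obstruction. Already for a constant density, the required force is the pressure of the kinetic incompressible Euler equation, and that equation is ill-posed in Sobolev spaces \cite{hankwan}. We therefore never track a curve. We repeatedly predict the terminal density and correct the prediction, and we act on a spatial scale only when the remaining time is too short for the hidden velocities to matter at that scale.

\noindent\textbf{Related works.} Kinetic bridges with spatial constraints and no interactions appear in \cite{ccgr,chiarini}. Mean-field bridges were introduced in \cite{backhoff} and formulated for kinetic swarms in \cite{swarm,source}. Existence of equilibria for a non-cooperative kinetic version is proved in \cite{bayraktar}. These works use a known model and full-state feedback. Output feedback is available for linear Gaussian steering \cite{cgp}, and for local stabilization of first-order swarms \cite{kalise}.

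For forces that depend on position only, the closest results are of two kinds. Le Bou\"edec \cite{lebouedec} inverts the potential-to-density map of the Vlasov--Poisson system in analytic classes, given the initial state. Approximate controllability by fast potentials is studied for Schr\"odinger equations in \cite{beauchard} and for Liouville equations in \cite{kazandjian}. The exact controllability theory of \cite{glass} uses a source of particles instead of a force. To our knowledge, exact steering between arbitrary smooth positive spatial densities by a potential force was not known for Vlasov--Fokker--Planck dynamics, even with the model and the initial state given.

Several classical ideas enter our construction. They are Moser's flow between two densities \cite{moser65}, frequency truncation as in Nash--Moser schemes \cite{moser61}, the moving frame of fast-forward driving \cite{masuda,jarzynski}, the zero-effort miss of guidance theory \cite{zarchan}, control of growing frequency bands on shrinking time intervals \cite{lebeau,coron}, and the slowly growing search of universal adaptive control \cite{martensson}.

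\noindent\textbf{Contributions.} All results concern the mean-field equation on the torus, with smooth positive targets and under assumptions (A1)--(A3) below.
\begin{itemize}
\item Theorem~\ref{thm:main} gives one feedback law, depending only on the horizon and the target, that steers \emph{every} such system exactly, with a smooth potential force. There is no smallness, analyticity or stability hypothesis.
\item Theorem~\ref{thm:cost} shows that, for a fixed system and $T\to0$, this law has the same leading-order energy as the best fully informed control. For positive noise, a compactly supported prior and distinct marginals, it asymptotically attains the optimal value of the problem in \cite{source}, posed on the torus.
\item Proposition~\ref{prop:bridge} shows that the position-only bridge has a minimizer among bounded weak solutions. It also shows that the two costs are not uniformly comparable at a fixed horizon.
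\end{itemize}

\noindent\textbf{Organization.} Section~\ref{sec:problem} poses the problem and Section~\ref{sec:law} defines the feedback law. Section~\ref{sec:structure} proves exact steering. Section~\ref{sec:bridge} compares the result with the Schr\"odinger bridge.

\section{Main Problem}\label{sec:problem}

\subsection{Setting}

Let $\T=(\R/2\pi\mathbb Z)^d$ with $d\ge1$. A representative agent obeys
\begin{equation}\label{eq:plant}
\rd X_t=V_t\,\rd t,\qquad
\rd V_t=\big(b_t(X_t,V_t)+u_t(X_t)\big)\rd t+\sigma\,\rd W_t,\qquad (X_0,V_0)\sim p_0,
\end{equation}
where $W$ is a Wiener process independent of $(X_0,V_0)$, $u$ is the control, and
\begin{equation*}
b_t(x,v)=c_t(x,v)+\int_{\T\times\R^d}\Psi(x-\tilde x,v-\tilde v)\,p_t(\tilde x,\tilde v)\,\rd\tilde x\,\rd\tilde v .
\end{equation*}
Here $p_t$ is the density of $(X_t,V_t)$, $\Psi$ is the interaction kernel, and $c$ is an external force. Thus $p$ solves the Vlasov--Fokker--Planck equation
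\begin{equation}\label{eq:vfp}
\partial_tp_t+\langle v,\nabla_xp_t\rangle+\nabla_v\cdot\big(p_t(b_t+u_t)\big)=\frac{\sigma^2}{2}\Delta_vp_t .
\end{equation}
We write $\rho_t=\int p_t\,\rd v$ and $q_0=\rho_0$. Solutions are understood to satisfy $\sup_t\E|V_t|<\infty$.

We call $(p_0,\Psi,c,\sigma)$ the \emph{plant}, and say that it is \emph{admissible} if the following hold.
\begin{itemize}
\item[(A1)] $\Psi$ and $c$ are $C^\infty$ in all their arguments and affine in $v$, and $\sigma\ge0$.
\item[(A2)] $p_0$ is $C^\infty$, and for each $s\ge0$ there is $a_s>0$ with $\int e^{a_s|v|}|D^sp_0|\,\rd x\,\rd v<\infty$.
\item[(A3)] $q_0>0$. If $\sigma=0$, then $p_0>0$ along the graph of some continuous map $\T\to\R^d$.
\end{itemize}
Assumption (A1) allows smooth attraction and repulsion, Cucker--Smale alignment and linear friction, of any strength or sign and with no symmetry. The numerical example of \cite{source}, periodized in $x$, is admissible. Kernels that are nonlinear in $v$ are not covered.

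\subsection{Problem Formalism}

Fix $T>0$ and a $C^\infty$ probability density $q_T>0$ on $\T$. The energy of a control is $\mathcal E=\E\int_0^T|u_t|^2\rd t$. For $\sigma>0$ and a prior $\gamma_0$, the problem of \cite{source} is
\begin{equation}\label{eq:sb}
\text{minimize}\quad {\rm KL}(p_0,\gamma_0)+\frac{\mathcal E}{2\sigma^2}
\qquad\text{subject to}\quad \rho_0=q_0,\quad\rho_T=q_T,
\end{equation}
over initial laws $p_0\ll\gamma_0$ and controls $u_t(x,v)$.

A \emph{snapshot feedback law} consists of times $0=s_0<s_1<\cdots\uparrow T$ and a rule that selects the field $u_t(x)$, $t\in[s_i,s_{i+1})$, from $\rho_{s_0},\dots,\rho_{s_i}$. The times and the rule may depend on $T$ and $q_T$, but not on the plant. Our problem is to find such a law for which
\begin{equation*}
\rho_T=q_T\quad\text{and}\quad\mathcal E<\infty\qquad\text{for every admissible plant.}
\end{equation*}
The requirement $\mathcal E<\infty$ is the delicate one. Removing a smooth error of size $\varepsilon$ in time $\tau$ takes energy of order $\varepsilon^2/\tau^3$, while hidden velocities create errors of order $\tau$ in that time.

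We denote the $C^s(\T)$ norm by $\|\cdot\|_s$ and the quadratic Wasserstein distance by $\mathcal W_2$. We also set
\begin{equation*}
\hat g(k)=\int_{\T}e^{-ik\cdot x}g(x)\,\rd x,\qquad
\nm{g}=\sum_{k\in\mathbb Z^d}(1+|k|)^{d+2}|\hat g(k)| .
\end{equation*}

\section{The Feedback Law}\label{sec:law}

The controller selects a gradient field $w_t=\nabla S_t$ with $w_0=0$, which we call the \emph{carrier}, and applies the potential force
\begin{equation}\label{eq:force}
u_t=\partial_tw_t+(w_t\cdot\nabla)w_t=\nabla\big(\partial_tS_t+\tfrac12|\nabla S_t|^2\big).
\end{equation}
In terms of the relative velocity $Y_t=V_t-w_t(X_t)$, the system \eqref{eq:plant} becomes
\begin{equation}\label{eq:frame}
\rd X_t=\big(Y_t+w_t(X_t)\big)\rd t,\qquad
\rd Y_t=\big(-Dw_t(X_t)Y_t+b_t(X_t,Y_t+w_t(X_t))\big)\rd t+\sigma\,\rd W_t .
\end{equation}
No time derivative of $w$ occurs in \eqref{eq:frame}, which is what allows estimates that are uniform in the speed of a maneuver. Our carrier is the sum of a feedforward term and a sequence of pulses.

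\noindent\textbf{Feedforward.} For smooth positive densities $q_0,q_T$ on $\T$, the optimal transport map is $x+\nabla\phi(x)$, where $\phi$ is smooth and periodic, $I+D^2\phi>0$, and $\int|\nabla\phi|^2q_0=\mathcal W_2^2(q_0,q_T)$ \cite{cordero}. Set
\begin{equation*}
h(t)=\frac{3Tt^2-t^3}{2T^3},\qquad \chi_t={\rm id}+h(t)\nabla\phi,\qquad \bar w_t=\dot h(t)\,\nabla\phi\circ\chi_t^{-1}.
\end{equation*}
Then $\bar w_0=0$, and $\bar w_t$ is the gradient of $\dot h\,(\phi+\frac h2|\nabla\phi|^2)\circ\chi_t^{-1}$. With $\nu=1+1/T$, the carrier $\bar w$ and its force $\bar u$ satisfy
\begin{equation}\label{eq:ff}
\|\partial_t^i\bar w_t\|_s\le C_{i,s}\,\nu^{1+i},\qquad
\bar u_t\circ\chi_t=\frac{3(T-t)}{T^3}\nabla\phi .
\end{equation}

\noindent\textbf{Pulses.} Let $\re$ and $\qe$ be smooth positive probability densities. For $\vartheta\in[0,1]$ put $\rho^\vartheta=(1-\vartheta)\re+\vartheta\qe$, and let $S^\vartheta$ be the mean-zero solution of
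\begin{equation}\label{eq:moser}
-\nabla\cdot(\rho^\vartheta\nabla S^\vartheta)=\qe-\re .
\end{equation}
On a given time interval, let $\vartheta(t)$ rise from $0$ to $1$ along a rescaled copy of one fixed smooth monotone profile that is constant near both ends. The \emph{pulse} from $\re$ to $\qe$ is $\pi_t=\dot\vartheta(t)\nabla S^{\vartheta(t)}$, extended by zero. Since \eqref{eq:moser} is a continuity equation, the flow of $\pi$ pushes $\re$ to $\qe$.

\noindent\textbf{Schedule.} Let $\tau_1=\min(T,1)^{3/2}/16$ and $\tau_{n+1}=\tau_n^2$. Stage $n$ is the interval $[T-\tau_n,T-\tau_{n+1}]$. Within a stage we write $\tau=\tau_n$ and
\begin{equation}\label{eq:param}
\delta=\tau^{1/4},\qquad B=\log^*(1/\tau),\qquad
\lambda_j=\tau^{-\beta(4-2^{-j})/5}\quad(j\ge-1),\qquad \beta=\frac1{24(2d+3)} .
\end{equation}
Here $\log^*x$ is the number of logarithms needed to bring $x$ to at most $1$. Note that $\delta\le\frac12$, $B\ge3$ and $\tau\nu\le C\tau^{1/3}$. Every cutoff $\lambda_j$ of an earlier stage is at most the current $\lambda_{-1}$.

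\begin{algorithm}[ht]
\caption{Steering from Position Snapshots}\label{alg}
\begin{algorithmic}[1]
\Require $T$ and $q_T$.
\State Observe $q_0$. At all times apply \eqref{eq:force}, with $w$ equal to $\bar w$ plus the pulses fired below.
\For{$n=1,2,\dots$}
 \State Divide stage $n$ into $B$ steps of equal length.
 \For{$j=0,\dots,B-1$}
  \State Take $j+3$ equally spaced snapshots in the first half of step $j$.
  \State For $|k|\le\lambda_j$, extrapolate $\hat\rho_t(k)$ to $t=T$ with the polynomial of degree $j+2$ through these data.
  \State Let $\re$ be the trigonometric polynomial with the extrapolated coefficients.
  \State Let $\qe$ be the Fourier truncation of $q_T$ to $|k|\le\lambda_j$, and let $\mu_j=\nm{\qe-\re}$.
  \State Call the step \emph{safe} if $\mu_j\le B\delta^j$, $\min(\re,\qe)\ge1/B$ and, when $j=0$, fewer than $B$ step-$0$ pulses have been fired.
  \If{$\mu_j>\delta^{j+1}$ and the step is safe}
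   \State Fire the pulse from $\re$ to $\qe$ in the second half of the step.
  \ElsIf{$\mu_j>\delta^{j+1}$ and $j=0$}
   \State \emph{Abandon} the stage: fire no pulse in it.
  \EndIf
 \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} is the feedback law. Its safety test limits the damage done by early stages, which may be too slow for the plant at hand. The lower threshold $\delta^{j+1}$ stops a low-order prediction from spoiling the accuracy already reached.

\section{Structure of the Controlled Evolution}\label{sec:structure}

Fix an admissible plant. The letter $C$ denotes constants that depend only on the plant, on $q_T$, on an upper bound for $T$, and on the orders of differentiation involved. The letter $K$ denotes quantities bounded by a tower $\exp\circ\cdots\circ\exp(CB)$ whose height has the same dependence as $C$. Because $B=\log^*(1/\tau)$,
\begin{equation*}
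K=O(\tau^{-\varepsilon})\qquad\text{for every }\varepsilon>0 .
\end{equation*}
The symbols $o$ and $O$ refer to $\tau\to0$, with $j$ fixed unless stated otherwise. They are uniform in $n$ and in bounded $T$. We write $O(\tau^\infty)$ for a quantity that is $O(\tau^r)$ for every $r$.

For $0\le j\le B$, the \emph{plan} $w^{(j)}$ is $\bar w$ plus all pulses fired before step $j$ of the current stage, including those of earlier stages. The index $j=B$ refers to the end of the stage. A plan is a smooth carrier on all of $[0,T]$. Let $\rho^{(j)}$ be the spatial density that it would produce at time $T$, and let
\begin{equation*}
e_j=\nm{q_T-\rho^{(j)}}
\end{equation*}
be its \emph{miss}. In the next two propositions, $K$ does not depend on $j$.

\begin{proposition}[Bounds on Pulses and Plans]\label{prop:plans}
A pulse fired in step $j$ satisfies, for all $i,s\ge0$,
\begin{equation}\label{eq:pulse}
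\|\pi_t\|_{s+2}\le K\mu_j\dot\vartheta(t)\lambda_j^s,\qquad
\|\partial_t^i\pi_t\|_{s+2}\le K\mu_j\tau^{-1-i}\lambda_j^s .
\end{equation}
Moreover, there is a function $\ell\ge1$ such that all plans of the stage satisfy
\begin{equation}\label{eq:plan}
\|w^{(j)}_t\|_{s+2}\le K\ell(t)\lambda_{j-1}^s,\qquad \int_0^T\ell\,\rd t\le K .
\end{equation}
\end{proposition}

\begin{proof}
Put $m=\qe-\re$ and $\lambda=\lambda_j$. Both $m$ and $\rho^\vartheta$ have frequencies at most $\lambda$, and $m$ has mean zero. The safety test gives $\rho^\vartheta\ge1/B$ and $\nm{\rho^\vartheta}\le C+B$. Hence
\begin{equation*}
\|\rho^\vartheta\|_r\le K\lambda^{(r-d-2)_+},\qquad \|m\|_r\le C\mu_j\lambda^{(r-d-2)_+}.
\end{equation*}
Differentiating \eqref{eq:moser} and using the energy estimate, we obtain
\begin{equation*}
\|\nabla S^\vartheta\|_{H^r}\le CB\Big(\|m\|_{H^r}+\sum_{l=1}^r\|\rho^\vartheta\|_l\,\|\nabla S^\vartheta\|_{H^{r-l}}\Big).
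\end{equation*}
The function $r\mapsto(r-d-2)_+$ is superadditive, so induction gives $\|\nabla S^\vartheta\|_{H^r}\le K\mu_j\lambda^{(r-d-2)_+}$. The same bound holds for $\nabla\partial_\vartheta^iS^\vartheta$, by induction on $i\ge1$ in
\begin{equation*}
-\nabla\cdot(\rho^\vartheta\nabla\partial_\vartheta^iS^\vartheta)=i\,\nabla\cdot(m\nabla\partial_\vartheta^{i-1}S^\vartheta).
\end{equation*}
Since $H^{s+d+2}\subset C^{s+2}$ and a step lasts at least $\tau/(2B)$, we get \eqref{eq:pulse}.

Let $\ell=\nu+\sum\mu\dot\vartheta$, with the sum taken over all pulses up to the end of the stage. At most $B$ of them have $j=0$, and each of these has $\mu\le B$. The others contribute at most $B\sum_n\sum_{j\ge1}\tau_n^{j/4}\le CB$ to $\int\ell$. Now \eqref{eq:plan} follows from \eqref{eq:ff} and \eqref{eq:pulse}.
\end{proof}

These bounds hold whether or not the earlier stages achieved anything. We next show that they limit the frequencies present in the density. Lift positions to $\R^d$, and write $Z=(X,Y)$ and $R=1+|V_0|+\sup_{t\le T}|W_t|$.

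\begin{proposition}[Response to a Plan]\label{prop:response}
For every plan, \eqref{eq:frame} has a unique solution, and the following hold.
\begin{itemize}
\item[(a)] $\sup_t|Y_t|\le KR$.
\item[(b)] If $Z,Z'$ correspond to two plans $w,w'$ of the stage, with the same initial point and noise, then $\sup_t\E|Z_t-Z_t'|\le K\int_0^T\|w_t-w'_t\|_1\rd t$.
\item[(c)] $|\hat\rho^{(j)}(k)|\le K(\lambda_{j-1}/|k|)^s$ for all $s\ge0$ and $k\ne0$.
\item[(d)] $\rho^{(j)}>0$ everywhere.
\end{itemize}
\end{proposition}

\begin{proof}
(a) By (A1), $b_t(x,v)=f_t(x)+A_t(x)v$, where $\|A_t\|_s\le C$ and $\|f_t\|_s\le C(1+\E|Y_t|+\|w_t\|_0)$. Therefore
\begin{equation*}
|Y_t|\le CR+K\int_0^t\ell\,(1+|Y|+\E|Y|)\,\rd t' .
\end{equation*}
Gr\"onwall's inequality, applied first to the expectation and then pathwise, gives (a).

Let $G_t(x,y)$ be the drift in \eqref{eq:frame} under $w^{(j)}$, and let $\lambda=\lambda_{j-1}$. On the convex region $|y|\le KR$, the bound \eqref{eq:plan} gives
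\begin{equation}\label{eq:G}
|D^rG_t|\le K\ell(t)R\,\lambda^{r-1},\qquad r\ge1 .
\end{equation}
For $r=1$, the factor $R$ occurs only in the $x$-derivative of the second component. Thus $G_t$ is $K\ell\sqrt R$-Lipschitz on this region for the norm $|x|+|y|/\sqrt R$. It follows that perturbations of a trajectory grow by at most $e^{K\sqrt R}$, forward or backward in time. Since $K\sqrt R\le aR+K^2/(4a)$ for all $a>0$, assumption (A2) gives, with a new $K$ on the right,
\begin{equation}\label{eq:int}
\E_W\int e^{K\sqrt R}\,|D^sp_0|\,\rd x\,\rd v\le K .
\end{equation}

(b) Put $\eta_t=\E[R\,|Z_t-Z_t'|]$. By (A1),
\begin{equation*}
|b_t-b'_t|(x,v)\le C\,\E\big[(1+|v|+|V_t|)|X_t-X_t'|+|V_t-V_t'|\big].
\end{equation*}
Using $V=Y+w(X)$ and (a), we find $|G_t-G_t'|\le KR(\|w_t-w'_t\|_1+\ell\eta_t)$ on $|y|\le KR$. Consequently
\begin{equation*}
|Z_t-Z'_t|\le e^{K\sqrt R}\int_0^t(\|w-w'\|_1+\ell\eta)\,\rd t',\qquad
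\eta_t\le K\int_0^t(\|w-w'\|_1+\ell\eta)\,\rd t' ,
\end{equation*}
where the second bound uses \eqref{eq:int}. Gr\"onwall's inequality gives (b), and $w=w'$ gives uniqueness. For existence, iterate on the law that enters $b$. The bound (a) holds uniformly along the iteration. The last display, applied to consecutive iterates, shows that they converge.

(c) Freeze the law in $b$ and the noise path. The map $\Phi:(X_0,V_0)\mapsto Z_T$ is then a smooth diffeomorphism. The $r$-th derivative of the flow solves the linearized equation, with source terms formed from $D^lG$, $l\ge2$, and $l$ derivatives of the flow whose orders sum to $r$. By \eqref{eq:G} and induction, each such term carries the power $\lambda^{(l-1)+(r-l)}$. Hence
\begin{equation}\label{eq:flow}
|D^r\Phi|\le\lambda^{r-1}e^{K\sqrt R},\qquad |(D\Phi)^{-1}|\le e^{K\sqrt R}.
\end{equation}
The vector field $\xi=(D\Phi)^{-1}(k/|k|,0)$ therefore satisfies $|D^r\xi|\le\lambda^re^{K\sqrt R}$, and
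\begin{equation*}
\xi\cdot\nabla e^{-ik\cdot X_T}=-i|k|\,e^{-ik\cdot X_T}.
\end{equation*}
Integrating by parts $s$ times in $\E_W\int e^{-ik\cdot X_T}p_0$, and using \eqref{eq:int}, gives (c). In particular, $\rho^{(j)}$ is smooth.

(d) Given $W$, the density $g^W$ of $Z_T$ is jointly continuous in $(x,y,W)$ and positive on $\Phi(\{p_0>0\})$. By Fatou's lemma and the continuity of $\rho^{(j)}$, we have $\rho^{(j)}(x)\ge\E\int g^W(x,y)\,\rd y$ at every $x$.

If $\sigma>0$, any two points of phase space are joined by the trajectory of some continuous noise path: choose a smooth curve with the required end positions and velocities, and read the noise off \eqref{eq:plant}. Wiener measure has full support, so the expectation is positive. If $\sigma=0$, restrict $X_T$ to the graph in (A3). The resulting map $\T\to\T$ is homotopic to the identity and hence onto, which again gives positivity.
\end{proof}

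The proof applies to any smooth carrier, with constants that depend on it. The affine structure in (A1) is what makes \eqref{eq:G} linear in $\ell$, although the carrier can be very large for a short time.

We will use two consequences of (c). The part of $\nm{\rho^{(j)}}$ that comes from $|k|>\lambda_j$ is $O(\tau^\infty)$ for each fixed $j$. The part that comes from $|k|>\tau^{-\beta}$ is $O(\tau^\infty)$ uniformly in $j$. The same is true of $q_T$. For the remaining frequencies, the choice of $\beta$ gives
\begin{equation}\label{eq:count}
\sum_{|k|\le\tau^{-\beta}}(1+|k|)^{d+3}\le C\tau^{-1/24}.
\end{equation}
Thus an estimate on mean displacements yields an estimate in $\nm{\cdot}$, at the price of a factor $\tau^{-1/24}$.

\begin{proposition}[Prediction and Correction]\label{prop:step}
In step $j$,
\begin{equation}\label{eq:predict}
|\mu_j-e_j|\le\nm{\re-\rho^{(j)}}+\nm{\qe-q_T}=o(\delta^{j+3}).
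\end{equation}
If a pulse is fired in that step, then $e_{j+1}=o(\delta^{j+1})$.
\end{proposition}

\begin{proof}
Let $t_*$ be the start of the step, and let $Z$ solve \eqref{eq:frame} under $w^{(j)}$. On $[t_*,T]$ this plan equals $\bar w$, and the snapshots of step $j$ are values of the law of $X_t$.

Fix $k\neq0$ and let $Z^1,Z^2,\dots$ be independent copies of $Z$. Say that $F(t,z^1,\dots,z^{r+1})$ has order $r$ if it is a polynomial of degree at most $r$ in the $y$-variables, and the derivatives $\partial_t^i\partial_x^\alpha$ of its coefficients are bounded by $C\nu^{r+i}|k|^{r+|\alpha|}$. By It\^o's formula, (A1) and \eqref{eq:ff}, the time derivative of $\E F$ is the expectation of a function of order $r+1$. The additional copy carries the interaction. Start from $e^{-ik\cdot x}$, which has order $0$, and bound the moments of $Y$ by Proposition~\ref{prop:response}(a). This gives
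\begin{equation*}
\Big|\frac{\rd^r}{\rd t^r}\E e^{-ik\cdot X_t}\Big|\le K(\nu|k|)^r\qquad\text{on }[t_*,T].
\end{equation*}
By the Lagrange remainder formula, each extrapolated coefficient is in error by at most $K(\tau\nu\lambda_j)^{j+3}$. Together with \eqref{eq:count} and the tail bounds, this shows that the middle expression in \eqref{eq:predict} is at most
\begin{equation*}
K\tau^{-1/24}\,\tau^{(1/3-\beta)(j+3)}+O(\tau^\infty).
\end{equation*}
Since $\beta\le1/120$, this is $o(\delta^{j+3})$.

Now suppose that a pulse $\pi$ is fired. Let $Z'$ solve \eqref{eq:frame} under $w^{(j+1)}$, so that $Z'=Z$ up to time $t_*$. Let $\theta_t$ be the flow of $\pi$ started at $t_*$. By \eqref{eq:pulse}, $\int\|\pi_t\|_1\rd t\le K\mu_j$, and $\mu_j\le B$. Hence $\|D\theta_t-I\|_0\le K\mu_j$. Also $\E|Z_t'-Z_t|\le K\mu_j$ by Proposition~\ref{prop:response}(b). On $[t_*,T]$,
\begin{align*}
\frac{\rd}{\rd t}\big(X'_t-\theta_t(X_t)\big)
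={}&\pi_t(X_t')-\pi_t(\theta_t(X_t))\\
&+\big(Y'_t-Y_t+\bar w_t(X'_t)-\bar w_t(X_t)\big)
+\big(I-D\theta_t(X_t)\big)\big(Y_t+\bar w_t(X_t)\big).
\end{align*}
The second line has mean absolute value at most $K\nu\mu_j$, and it acts for a time at most $\tau$. Gr\"onwall's inequality therefore gives
\begin{equation}\label{eq:commute}
\E|X_T'-\theta_T(X_T)|\le K\tau\nu\mu_j .
\end{equation}
As $\theta_T$ pushes $\re$ to $\qe$, it follows that
\begin{equation*}
\big|\hat\rho^{(j+1)}(k)-\hat q^{\rm e}(k)\big|\le K|k|\tau\nu\mu_j+\|\rho^{(j)}-\re\|_{L^1}.
\end{equation*}
Sum over $|k|\le\tau^{-\beta}$ with \eqref{eq:count}, and use \eqref{eq:predict} and $\mu_j\le B\delta^j$. We obtain
\begin{equation*}
e_{j+1}\le K\tau^{7/24}\delta^j+\tau^{-1/24}o(\delta^{j+3})+O(\tau^\infty).
\end{equation*}
This is $o(\delta^{j+1})$, because $\delta=\tau^{6/24}$.
\end{proof}

Estimate \eqref{eq:commute} explains why no model is needed. A late pulse acts on the \emph{terminal} density as a known rearrangement, and everything unknown contributes only a small relative error. We can now prove the main result.

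\begin{theorem}[Exact Steering from Position Snapshots]\label{thm:main}
Let $T>0$ and let $q_T>0$ be a $C^\infty$ probability density on $\T$. For every plant satisfying (A1)--(A3), Algorithm~\ref{alg} produces a potential force $u\in C^\infty([0,T]\times\T;\R^d)$ with $u_T=0$, and the resulting solution of \eqref{eq:plant} satisfies
\begin{equation*}
\rho_T=q_T .
\end{equation*}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:response}, the closed loop is defined step by step on $[0,T)$.

\emph{1) A stage that is not abandoned ends with miss $O(\tau^\infty)$.} Fix $J\ge1$, and take $\tau$ small, so that in particular $B>J$. We claim that
\begin{equation}\label{eq:induct}
e_j\le2\delta^j,\qquad 1\le j\le J .
\end{equation}
In step $0$, either a pulse is fired, or $\mu_0\le\delta$ and $e_1=e_0$. In both cases Proposition~\ref{prop:step} gives $e_1\le2\delta$.

Suppose that \eqref{eq:induct} holds for some $j<J$. By \eqref{eq:predict}, $\mu_j\le3\delta^j\le B\delta^j$, and both $\re$ and $\qe$ are uniformly within $O(\delta)$ of $q_T$. Since $q_T>0$ and $B\to\infty$, the step is safe. So either a pulse is fired, or $\mu_j\le\delta^{j+1}$ and $e_{j+1}=e_j$. In both cases Proposition~\ref{prop:step} gives $e_{j+1}\le2\delta^{j+1}$. This proves \eqref{eq:induct}.

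The pulses in steps $j\ge J$ have $\sum\mu_j\le2B\delta^J$. By \eqref{eq:pulse} and Proposition~\ref{prop:response}(b), together they change the $k$-th terminal Fourier coefficient by at most $K|k|\delta^J$. Hence $e_B\le K\tau^{-1/24}\delta^J+O(\tau^\infty)$. As $J$ was arbitrary, $e_B=O(\tau^\infty)$.

\emph{2) Infinitely many stages are not abandoned.} Otherwise only finitely many pulses are fired, and the plan is eventually fixed. Its terminal density $\rho^\infty$ is smooth and positive by Proposition~\ref{prop:response}. By \eqref{eq:predict}, the step-$0$ estimates satisfy $\re\to\rho^\infty$ and $\qe\to q_T$ in $\nm{\cdot}$. Since $B\to\infty$, step $0$ is safe in every late stage. Such a stage is not abandoned, which is a contradiction.

\emph{3) The late pulses are negligible.} Choose a late stage that is not abandoned. Since $\tau_{n+1}=\tau_n^2$, part 1 shows that the next stage starts with $e_0=O(\tau^\infty)$. Then $\mu_0\le\delta$ by \eqref{eq:predict}, so that stage is not abandoned either. By induction, all later stages have $e_0=O(\tau^\infty)$.

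Fix $J$. In all sufficiently late stages, \eqref{eq:predict} gives successively, for $j=0,\dots,J-1$, that $e_j=e_0$, that $\mu_j\le\delta^{j+1}$, and that no pulse is fired. Every pulse in such a stage thus has $\mu_j\le B\delta^J$. By \eqref{eq:pulse}, the pulses and all their space-time derivatives are $O(\tau^\infty)$, uniformly in $j$. Therefore $w-\bar w$ extends to a smooth field on $[0,T]\times\T$ that vanishes to infinite order at $T$. By \eqref{eq:force} and \eqref{eq:ff}, $u$ is smooth and $u_T=\bar u_T=0$.

\emph{4) The target is reached.} Since $w$ is smooth, the solution extends to $[0,T]$. Up to time $T-\tau_n$, it coincides with the solution under the plan $w^{(0)}$ of stage $n$. After that time, both have mean speed at most $K\nu$. Hence the terminal densities of these plans converge weakly to $\rho_T$. By part 3, they converge to $q_T$.
\end{proof}

\begin{corollary}[Several Targets]
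Assume (A1)--(A3) and $\sigma>0$. Any finite list of smooth positive densities can be attained exactly at prescribed times $0<t_1<\dots<t_M$, by a piecewise smooth potential force computed from spatial snapshots alone.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} on consecutive intervals. It suffices to check that the terminal law again satisfies (A2). For the final smooth carrier, $|V_T|\le CR$ and \eqref{eq:flow} holds with $\lambda=1$, with constants that now depend on this carrier. The conditional density of $Z_T$ given $W$ is $(p_0/|\det D\Phi|)\circ\Phi^{-1}$, and $V_T=Y_T+w_T(X_T)$. A change of variables gives
\begin{equation*}
\int e^{a|v|}|D^sp_T|\le\sum_{r\le s}\E_W\int e^{aCR+C\sqrt R}|D^rp_0|,
\end{equation*}
which is finite for small $a>0$.
\end{proof}

\section{Comparison with the Schr\"odinger Bridge}\label{sec:bridge}

Let $\mathcal E_T^{\rm alg}$ be the energy spent by Algorithm~\ref{alg}. Let $\mathcal E_T^{\rm full}$ be the infimum of the energy over all progressively measurable controls that steer the same plant from $p_0$ to $\rho_T=q_T$. These controls may use the model and the whole history of each agent.

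\begin{theorem}[Short-Horizon Optimality]\label{thm:cost}
Fix an admissible plant and a smooth positive target $q_T$, neither depending on $T$. As $T\to0$,
\begin{equation*}
\frac{3\,\mathcal W_2^2(q_0,q_T)}{T^3}-O(T^{-2})\ \le\ \mathcal E_T^{\rm full}\ \le\ \mathcal E_T^{\rm alg}\ \le\ \frac{3\,\mathcal W_2^2(q_0,q_T)}{T^3}+O(T^{-8/3}).
\end{equation*}
Suppose also that $\sigma>0$, that $q_0\ne q_T$, and that the initial law of the plant is a compactly supported prior $\gamma_0$. Then the ratio of $\mathcal E_T^{\rm alg}/(2\sigma^2)$ to the optimal value of \eqref{eq:sb} tends to $1$.
\end{theorem}

\begin{proof}
For any control of energy $\mathcal E$, (A1) and Gr\"onwall's inequality bound the $L^2$ norms of $V_t$ and $b_t(X_t,V_t)$ by $C(1+\sqrt{T\mathcal E})$. For the lifted positions,
\begin{equation*}
X_T-X_0=TV_0+\int_0^T(T-t)(u_t+b_t)\,\rd t+\sigma\int_0^TW_t\,\rd t .
\end{equation*}
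The Cauchy--Schwarz inequality gives $\mathcal W_2(q_0,q_T)\le(1+CT)\sqrt{T^3\mathcal E/3}+CT$. This proves the lower bound. The constant depends on the initial law only through a bound on $\E|V_0|^2$. If $\gamma_0$ has compact support, the lower bound is therefore uniform over $p_0\ll\gamma_0$. Since ${\rm KL}\ge0$, the last assertion will follow from the upper bound.

For the upper bound, let $\tau=\tau_1=T^{3/2}/16$. Under the plan $\bar w$, the first equation in \eqref{eq:frame} and Proposition~\ref{prop:response}(a) give
\begin{equation}\label{eq:follow}
|X_t-\chi_t(X_0)|\le KTR .
\end{equation}
By \eqref{eq:ff}, the energy spent before time $T-\tau$ is thus at most
\begin{equation*}
\int_0^T\frac{9(T-t)^2}{T^6}\rd t\,\big(\mathcal W_2^2+KT\big)=\frac{3\mathcal W_2^2}{T^3}+KT^{-2}.
\end{equation*}

Since $\chi_T$ pushes $q_0$ to $q_T$, the bounds \eqref{eq:follow} and \eqref{eq:count} show that the first stage starts with
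\begin{equation*}
e_0\le K\tau^{2/3-1/24}=K\tau^{5/8}=o(\delta^2).
\end{equation*}
By \eqref{eq:predict}, for small $T$ this stage is not abandoned, steps $0$ and $1$ fire no pulse, and $\mu_2\le K\tau^{5/8}$. Pulses with $j\ge3$ have $\mu_j\le B\tau^{3/4}$. So \eqref{eq:pulse} gives $\|\pi\|_1\le K\tau^{-3/8}$ and $\|\partial_t\pi\|_0\le K\tau^{-11/8}$ throughout the stage. Using $\nu\le C\tau^{-2/3}$, we get
\begin{equation*}
|u-\bar u|=|\partial_t\pi+(\bar w\cdot\nabla)\pi+(\pi\cdot\nabla)(\bar w+\pi)|\le K\tau^{-11/8}.
\end{equation*}
In all later stages, $|u-\bar u|\le C$ by parts 1 and 3 of the proof of Theorem~\ref{thm:main}, whose estimates are uniform in $T$. Finally, $|\bar u|\le C\tau^{-1}$ on $[T-\tau,T]$. The energy spent on this interval is therefore at most $K\tau^{-7/4}\le KT^{-21/8}=O(T^{-8/3})$.
\end{proof}

We now fix the horizon and the plant, and ask for the best force that depends on position only. For a smooth such force, the phase-space flow has Jacobian determinant at least $e^{-C_0t}$, where $C_0=\sup|\nabla_v\cdot c|+\sup|\nabla_v\cdot\Psi|$. Since $p_0$ is bounded by (A2) and Sobolev embedding,
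\begin{equation}\label{eq:liouville}
p_t\le e^{C_0t}\|p_0\|_{L^\infty}.
\end{equation}
Define the \emph{position-only bridge} problem as the minimization of $\mathcal E=\int_0^T\!\int|u_t|^2\rho_t\,\rd x\,\rd t$ over the following pairs. The field $u_t(x)$ is Borel. The curve $p_t$ is a weakly continuous probability solution of \eqref{eq:vfp} in distributions, starts at $p_0$, has bounded second moments, and satisfies \eqref{eq:liouville} and $\rho_T=q_T$. Let $\mathcal E_T^{\rm pos}$ be the optimal value.

\begin{proposition}[Position-Only Bridge]\label{prop:bridge}
For every admissible plant and every smooth positive $q_T$, the position-only bridge problem has a minimizer of finite energy. With $C$ depending on the plant and on $T$, but not on $q_T$,
\begin{equation*}
\mathcal E_T^{\rm pos}\ge\frac1C\int q_T^{1+2/d}\,\rd x-1,
\qquad\text{and, if }\sigma>0,\qquad
\mathcal E_T^{\rm full}\le C\Big(1+\Big|\int q_T\log q_T\,\rd x\Big|\Big).
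\end{equation*}
\end{proposition}

\begin{proof}
Theorem~\ref{thm:main} provides a feasible pair of finite energy. For any such pair, testing \eqref{eq:vfp} with $|v|^2$ gives
\begin{equation}\label{eq:moment}
\sup_t\int|v|^2p_t\,\rd x\,\rd v\le C(1+\mathcal E).
\end{equation}
Let $(u^n,p^n)$ be a minimizing sequence. By \eqref{eq:vfp} and \eqref{eq:moment}, the curves $p^n$ are tight and weakly equicontinuous. Along a subsequence, $p_t^n\to p_t$ weakly for every $t$, with convergence of first moments. The drifts $b^n$ then converge, locally boundedly and locally uniformly in $(x,v)$. The endpoint conditions, the moment bound and \eqref{eq:liouville} pass to the limit.

It remains to treat $u^np^n$. We use the averaging lemma of \cite{diperna}: if $g^n$ is bounded in $L^2_{t,x,v}$ and $(\partial_t+v\cdot\nabla_x)g^n$ is bounded in $L^2_{t,x}H^{-2}_v$, then $\int g^n\psi\,\rd v$ is relatively compact in $L^2_{\rm loc}$ for each $\psi\in C_c^\infty(\R^d)$. By \eqref{eq:liouville}, both $p^n$ and $(b^n+u^n)p^n$ are locally bounded in $L^2$, so the lemma applies to cutoffs of $p^n$. With \eqref{eq:moment}, it gives $\rho^n\to\rho$ in $L^1$.

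The functions $(\rho^n)^{-1/2}\int p^n\psi\,\rd v$, set to zero where $\rho^n=0$, converge in measure and are bounded by $C\sqrt{\rho^n}$. They therefore converge in $L^2$. Along a further subsequence, $u^n\sqrt{\rho^n}$ converges weakly in $L^2$ to some $U$. Put $u=U/\sqrt\rho$ on $\{\rho>0\}$ and $u=0$ elsewhere. Then $u^np^n\to up$ in distributions, and the energy of $u$ is at most $\|U\|^2_{L^2}\le\mathcal E_T^{\rm pos}$. So $(u,p)$ is a minimizer.

By \eqref{eq:liouville}, $q_T(x)\le Cr^d+r^{-2}\int|v|^2p_T\,\rd v$ for all $r>0$. Optimizing in $r$ and using \eqref{eq:moment} gives the lower bound.

For the upper bound, consider the process without drift started from $p_0$. Given $(X_0,V_0)$, its position $X_T$ has a wrapped Gaussian density $g\ge1/C$. Reweight its path law by $q_T(X_T)/g(X_T\mid X_0,V_0)$. This preserves $p_0$, produces the marginal $q_T$, and has relative entropy $H\le C+\int q_T\log q_T$. By Girsanov's theorem under finite entropy \cite{leonard}, the new law is generated by a drift of energy $2\sigma^2H$. The required control is this drift minus $b$, and $\E\int_0^T|b_t|^2\rd t\le C(1+H)$ by (A1).
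\end{proof}

Suppose that $\sigma>0$ and that half of the target's mass forms a bump of width $\varepsilon$, with the rest uniform. Then $\mathcal E_T^{\rm pos}$ is at least of order $\varepsilon^{-2}$, while $\mathcal E_T^{\rm full}$ is at most of order $\log(1/\varepsilon)$. No position-only law can therefore match the fully informed cost, even up to a constant, uniformly over targets at a fixed horizon.

\section{Concluding Remarks}

For smooth periodic swarms with interactions affine in velocity, spatial snapshots and a potential force suffice to reach any smooth positive density exactly. One law serves all admissible plants, and on short horizons it loses nothing to leading order against a fully informed controller.

The schedule \eqref{eq:param} was chosen to make the proof independent of the plant, and is not meant for computation. It needs increasingly fine snapshots as the deadline approaches, and at a fixed horizon we have shown only that its energy is finite. Open directions include finitely many agents with sampling noise, unbounded domains, and interactions that are nonlinear in velocity.

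\begin{thebibliography}{99}
\bibitem{source} A. Eldesoukey, M. Z. Haider, I. Napolitano, Y. Chen, and A. Halder, ``Second-order mean-field Schr\"odinger bridges with partial state information,'' arXiv:2610.02537, 2026.
\bibitem{hankwan} D. Han-Kwan and T. T. Nguyen, ``Ill-posedness of the hydrostatic Euler and singular Vlasov equations,'' \emph{Arch. Ration. Mech. Anal.}, vol. 221, 2016.
\bibitem{ccgr} Y. Chen, G. Conforti, T. T. Georgiou, and L. Ripani, ``Multi-marginal Schr\"odinger bridges,'' in \emph{Geometric Science of Information}, 2019.
\bibitem{chiarini} A. Chiarini, G. Conforti, G. Greco, and Z. Ren, ``Entropic turnpike estimates for the kinetic Schr\"odinger problem,'' \emph{Electron. J. Probab.}, vol. 27, 2022.
\bibitem{backhoff} J. Backhoff, G. Conforti, I. Gentil, and C. L\'eonard, ``The mean field Schr\"odinger problem: ergodic behavior, entropy estimates and functional inequalities,'' \emph{Probab. Theory Related Fields}, vol. 178, 2020.
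\bibitem{swarm} A. Eldesoukey, M. Z. Haider, I. Napolitano, Y. Chen, and A. Halder, ``Schr\"odinger bridges over kinetic swarming models,'' arXiv:2608.25281, 2026.
\bibitem{bayraktar} E. Bayraktar, Z. Ding, and H. Horikawa, ``Kinetic mean-field planning via Schr\"odinger bridges: existence, penalization, and consistency bounds,'' arXiv:2610.28924, 2026.
\bibitem{cgp} Y. Chen, T. T. Georgiou, and M. Pavon, ``Steering state statistics with output feedback,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2015.
\bibitem{kalise} D. Kalise, L. M. Moschen, and G. A. Pavliotis, ``Mean-field feedback control on $N$-agent swarms: long-time local stabilization guarantees,'' arXiv:2612.45336.
\bibitem{lebouedec} S. Le Bou\"edec, ``On the invertibility of the potential-density mapping for the Vlasov--Poisson system in analytic spaces,'' arXiv:2609.08586, 2026.
\bibitem{beauchard} K. Beauchard and E. Pozzoli, ``Small-time approximate controllability of bilinear Schr\"odinger equations and diffeomorphisms,'' arXiv preprint, 2024.
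\bibitem{kazandjian} B. Kazandjian, E. Pozzoli, and M. Sigalotti, ``Orbits and attainable Hamiltonian diffeomorphisms of mechanical Liouville equations,'' arXiv preprint, 2025.
\bibitem{glass} O. Glass, ``On the controllability of the Vlasov--Poisson system,'' \emph{J. Differential Equations}, vol. 195, 2003.
\bibitem{moser65} J. Moser, ``On the volume elements on a manifold,'' \emph{Trans. Amer. Math. Soc.}, vol. 120, 1965.
\bibitem{moser61} J. Moser, ``A new technique for the construction of solutions of nonlinear differential equations,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 47, 1961.
\bibitem{masuda} S. Masuda and K. Nakamura, ``Fast-forward of adiabatic dynamics in quantum mechanics,'' \emph{Proc. R. Soc. A}, vol. 466, 2010.
\bibitem{jarzynski} C. Jarzynski, S. Deffner, A. Patra, and Y. Suba\c{s}\i, ``Fast forward to the classical adiabatic invariant,'' \emph{Phys. Rev. E}, vol. 95, 2017.
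\bibitem{zarchan} P. Zarchan, \emph{Tactical and Strategic Missile Guidance}, 6th ed. AIAA, 2012.
\bibitem{lebeau} G. Lebeau and L. Robbiano, ``Contr\^ole exact de l'\'equation de la chaleur,'' \emph{Comm. Partial Differential Equations}, vol. 20, 1995.
\bibitem{coron} J.-M. Coron and H.-M. Nguyen, ``Null controllability and finite time stabilization for the heat equations with variable coefficients in space in one dimension via backstepping approach,'' \emph{Arch. Ration. Mech. Anal.}, vol. 225, 2017.
\bibitem{martensson} B. M\aa rtensson, ``The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization,'' \emph{Systems Control Lett.}, vol. 6, 1985.
\bibitem{cordero} D. Cordero-Erausquin, ``Sur le transport de mesures p\'eriodiques,'' \emph{C. R. Acad. Sci. Paris S\'er. I Math.}, vol. 329, 1999.
\bibitem{diperna} R. J. DiPerna and P.-L. Lions, ``Global weak solutions of Vlasov--Maxwell systems,'' \emph{Comm. Pure Appl. Math.}, vol. 42, 1989.
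\bibitem{leonard} C. L\'eonard, ``Girsanov theory under a finite entropy condition,'' in \emph{S\'eminaire de Probabilit\'es XLIV}. Springer, 2012.
\end{thebibliography}

\end{document}
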